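# On the Limits of Sampling-and-Classification Optimization in Discrete Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling-and-classification (SAC) algorithms learn about a solution only whether its fitness passes a threshold. Qian and Yu gave query bounds of order $n\log n$ for them on linear functions and on LeadingOnes. We prove lower bounds for all algorithms that use such labels, with unlimited memory and arbitrary sampling. The failure probability is fixed, and the objective is known up to permuting and complementing the bits.**

**For a linear function with binary weights, and thresholds taken from the best fixed set of fewer than $2^s$ values, finding the optimum takes $(1+o(1))\,n\log_2(n/s)$ queries when $2\log_2 n\le s=o(n)$. A linear number of queries thus requires exponentially many thresholds. For LeadingOnes with arbitrary thresholds, reaching $k$ leading ones takes $(1+o(1))\,k\log_2\min\{n,k^2\}$ queries as $k\to\infty$. For additive error $\epsilon\le n-\sqrt n$, this is Qian and Yu's expression $(1-\epsilon/n)\,n\log_2 n$ with leading constant one. A SAC algorithm with a subcube classifier attains the optimal order on LeadingOnes.**

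## I. Introduction

Many evolutionary algorithms make little use of numerical fitness values. They divide a population into good and bad solutions, and the division alone guides the search. The sampling-and-classification (SAC) framework [1], [2] makes this explicit. Solutions are labeled by a threshold, a classifier is fitted to the labels, and new solutions are drawn from its positive region.

Qian and Yu [3] studied the framework on $\{0,1\}^n$. Under conditions on the classifier, they stated the $(\epsilon,\delta)$-query bounds $O(n\log n\ln\frac1\delta)$ for linear functions and $O((1-\frac\epsilon n)n\log n\ln\frac1\delta)$ for LeadingOnes. Could a better classifier, sampler or threshold schedule remove the logarithm? Counting does not exclude this, since the optimum has only $n$ bits. Moreover, $n$ comparisons optimize any linear function, and $O(n\log\log n)$ exact evaluations optimize LeadingOnes [4].

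In this paper, we show that the logarithm is necessary. We fix $\delta$ and let the objective be known up to permuting and complementing the bits. For algorithms that treat bits symmetrically, the lower bounds then hold on the standard functions themselves. Logarithms are to base two.

- **Linear functions (Theorem 1).** Let the weights be the powers of two, and let the thresholds be chosen adaptively from any fixed set of fewer than $2^s$ values, where $s\le n/4$. Finding the optimum takes at least $n\log(n/s)-O(n\log\log(n/s))$ labels. For $s\ge2\log n$, a suitable set makes $n\log(n/s)+O(n)$ labels sufficient.
- **Rounded values (Theorem 2).** Suppose each query instead returns the value of that function under the best monotone rounding to $s$ bits. The complexity is then $(1+o(1))(n/s)\log n$, provided $s/\log n\to\infty$ and $s=o(n)$.
- **LeadingOnes (Theorem 3).** With arbitrary thresholds, reaching $k=n-\epsilon$ leading ones takes $k\log\min\{n,k^2\}\pm O(k\log\log k)$ labels.
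- **The SAC algorithm itself (Theorem 4).** A subcube classifier makes the $k$ most significant bits correct on either problem in $O(k\log(k/\delta))$ queries. For fixed $\delta$, this order is optimal among SAC algorithms.

The reason behind the lower bounds is that a successful run must approximately sort the bits by significance, although it is never asked to. We prove this by decoding the hidden order from the run and a small amount of extra information.

Section II gives the definitions and earlier results. Section III analyzes a game underlying all three lower bounds, Section IV applies it, and Section V concludes.

## II. Preliminaries

### A. Problems and Complexity Measure

Let $X=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$. An *instance* consists of a permutation $\pi$ of $[n]$ and a string $\xi\in X$. It maps a solution $x$ to the string $y(x)$ given by
$$y_j(x)=x_{\pi(j)}\oplus\xi_j .$$
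We call $j$ a *position* and $\pi(j)$ its *coordinate*. A *literal* is a pair $(c,\beta)\in[n]\times\{0,1\}$, and the literal of position $j$ is $u_j=(\pi(j),\xi_j)$. We write $\mathrm{lcp}$ for the length of the longest common prefix of two strings.

**Definition 1 (BinVal and LeadingOnes)** *For an unknown instance, the BinVal problem is to minimize $\sum_j2^{n-j}y_j(x)$, and the LeadingOnes problem is to minimize $-\mathrm{lcp}(y(x),0^n)$. A solution reaches level $k$ if $y_1(x)=\dots=y_k(x)=0$.*

Reaching level $k$ means having additive error at most $\epsilon$, where $\epsilon=2^{n-k}-1$ for BinVal and $\epsilon=n-k$ for LeadingOnes. The $(\epsilon,\delta)$-query complexity of [3] therefore takes the following form.

**Definition 2 (Query Complexity)** *An algorithm reaches level $k$ in $Q$ queries if, on every instance, one of its first $Q$ queried solutions reaches level $k$ with probability at least $1-\delta$.*

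Except in Theorem 4, $\delta\in(0,1)$ is fixed and implicit constants may depend on it. We put $\kappa=1-\delta$.

### B. SAC Algorithms and Label Algorithms

The *SAC algorithm* [3, Algorithm 1] takes a sample size $m$, a parameter $\lambda\in(0,1)$, thresholds $\alpha_1>\dots>\alpha_T$, and a classification algorithm. The batch $S_0$ consists of $m$ uniform solutions. In iteration $t$, each $x\in S_{t-1}$ is labeled positive if $f(x)\le\alpha_t$, and the classifier turns the labeled batch into a region $D_t$. Each of the $m$ members of $S_t$ is then drawn uniformly from $D_t$ with probability $\lambda$, and from $X$ otherwise. Exact values are used only to return the best solution seen, which Definition 2 grants for free.

Our lower bounds allow much more.

**Definition 3 (Label Algorithm)** *A label algorithm repeatedly chooses a solution $x$ and a threshold $\alpha$, and learns whether $f(x)\le\alpha$. Its choices may depend arbitrarily on the whole history and on random bits. It is $A$-restricted if all thresholds belong to a set $A$ fixed in advance.*

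An algorithm is *unbiased* if its distribution of runs is equivariant under permuting and complementing bits [5]. Such an algorithm performs equally on all instances. Our lower bounds for it therefore hold on the single linear function $\sum_j2^{n-j}x_j$ and on the standard LeadingOnes function, both of which are covered by [3]. For a single function some such assumption is necessary, because the optimum could be built into the classifier.

### C. Previous Theoretical Results

With exact values, BinVal has black-box complexity $\log n+\Theta(1)$ [6], [7]. With rankings it has complexity $\Theta(n)$ [6]. Counting the possible runs, as in [8], [9], gives $\Omega(n)$ for labels and $\Omega(n/s)$ for $s$-bit values.

For LeadingOnes with exact values, Afshani et al. [4] proved that the deterministic complexity is $\Theta(n\log n)$ and the randomized complexity is $\Theta(n\log\log n)$. To our knowledge, the latter was also the best lower bound for randomized label algorithms. Full rankings permit $O(n\log n/\log\log n)$ queries [10]. Quadratic lower bounds are known for unary unbiased algorithms [5] and for (1+1) elitist algorithms [11]. Binary search [12], convex search [13] and the sig-cGA [14] all use $O(n\log n)$ queries.

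We borrow the idea of candidate sets for positions from [4], and that of a bounded branching factor from [9]. Afshani et al. also observe that, once the optimum is known, $n-1$ further exact values reveal $\pi$. Those values carry about $n\log n$ bits, so this reduction gives nothing for labels.

## III. Analysis of a Prefix Game

**Definition 4 (Prefix Game)** *Fix an integer $s\ge1$ and a set $A\subseteq X$ with $0^n\in A$ and $|A|\le2^s$. In each step $t=1,\dots,Q$, a deterministic strategy chooses a solution $x^t$ and a list $A_t$ with $0^n\in A_t\subseteq A$. The depth of the step is*
$$d_t=\max_{a\in A_t}\mathrm{lcp}(y(x^t),a).$$
*The reply consists of the first $\min\{d_t+1,n\}$ bits of $y(x^t)$.*

Reading strings as binary integers, the reply determines the BinVal label of $x^t$ at every threshold in $A_t$. For $A_t=\{0^n\}$, the reply is equivalent to the LeadingOnes value.

Throughout this section the instance is uniformly random. Let $a^t$ be the lexicographically first member of $A_t$ attaining $d_t$. Let $\tau_i$ be the first step of depth at least $i$, or $\infty$ if there is none. Let $\mathcal S$ be the event that some $x^t$ reaches level $k$. On $\mathcal S$ we have $\tau_k<\infty$.

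The game is *local* in the following sense. Given $A_t$, the first $i$ bits of $y(x^t)$ decide whether $d_t\ge i$, and they determine the reply if $d_t<i$. Hence $u_1,\dots,u_i$ determine $\tau_i$ and all choices of the strategy up to and including step $\tau_i$.

For Lemmas 1–3, fix positions $j\le p$ and a bit $\beta$, and put $g_t=y_j(x^t)\oplus\beta$.

**Definition 5 (Deviation)** *A coordinate $c$ deviates at step $t$ if $d_t\ge p$ and $x^t_c\ne g_t$.*

Such a step refutes the guess $u_j=(c,\beta)$. Our first lemma says that a strategy has no control over the order in which later positions first deviate.

**Lemma 1** *Let $i\ge p$. Sort the coordinates $\pi(i+1),\dots,\pi(n)$ by their first deviation at or after step $\tau_i$. Put those with no such deviation last, and break all ties by coordinate index. Let $\omega$ be the corresponding ordering of the positions $i+1,\dots,n$. Conditional on $\xi$ and $\pi(1),\dots,\pi(i)$, the ordering $\omega$ is uniform.*

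*Proof.* Fix $\xi$ and $\pi(1),\dots,\pi(i)$. There are $(n-i)!$ completions of $\pi$ and equally many orderings. It is therefore enough to reconstruct $\pi$ from $\omega$.

We replay the game. The steps before $\tau_i$ are known by locality. Consider a step $t\ge\tau_i$. Assume that we know all earlier replies, and have assigned positions to the coordinates that deviated during $[\tau_i,t)$. Then we know $x^t$ and $A_t$. Since $j\le p\le i$, we also know $g_t$ and whether $d_t\ge p$.

If $d_t<p$, the reply is known and no coordinate deviates. Otherwise we see which unassigned coordinates deviate. In order of index, they occupy the next positions listed in $\omega$. Every position $q$ that remains unassigned has $x^t_{\pi(q)}=g_t$, and so $y_q(x^t)=g_t\oplus\xi_q$. Thus we know all of $y(x^t)$, and hence the reply.

After step $Q$, the remaining coordinates occupy the remaining entries of $\omega$ in order of index. ■

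**Lemma 2** *Let $i\ge p$, $L\ge1$ and $i+L<q\le n$. Then*
$$\Pr\big[\tau_{i+L}<\infty\text{ and }\pi(q)\text{ does not deviate during }[\tau_i,\tau_{i+L}]\big]\le\frac{s+3}{L+1},$$
$$\Pr[\tau_i=\tau_{i+L}<\infty]\le\frac{s+1}{L+1}.$$

*Proof.* Let $W=\{i+1,\dots,i+L\}$ and take $\omega$ from Lemma 1. Let $Y$ be the largest $z\in\{0,\dots,L\}$ with the following property: for some $a\in A$ and $g\in\{0,1\}$, each of the last $z$ members $q'$ of $W$ in $\omega$ satisfies $\xi_{q'}=a_{q'}\oplus g$. Since $\omega$ is independent of $\xi$, a union bound gives $\Pr[Y\ge z]\le2^{s+1-z}$. Hence $\mathbb EY\le s+2$.

Let $U$ be the number of members of $W$ that follow $q$ in $\omega$. It is uniform on $\{0,\dots,L\}$. It is independent of the pair formed by $\xi$ and the relative order of $W$, and therefore of $Y$.

Suppose the first event occurs, and put $t=\tau_{i+L}$. Then $d_t\ge p$, and the coordinates of the positions following $q$ do not deviate at $t$. Each of the $U$ such positions $q'\in W$ therefore satisfies
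$$a^t_{q'}=y_{q'}(x^t)=g_t\oplus\xi_{q'}.$$
Thus $U\le Y$, which has probability $(\mathbb EY+1)/(L+1)\le(s+3)/(L+1)$.

For the second bound, condition on $\pi$ and $\xi_1,\dots,\xi_i$ with $\tau_i<\infty$. This fixes $x^{\tau_i}$, while $y(x^{\tau_i})$ is uniform on $W$. It agrees there with a member of $A$ with probability at most $\min\{1,2^{s-L}\}\le(s+1)/(L+1)$. ■

Our decoder can recognize a deviation only if it knows the depth of the step. Supplying every depth would cost too much, so we supply a random sample.

**Lemma 3** *Mark each step with probability $\eta$, independently of everything else. Let $h,w\ge1$ be integers with $p+w\le k$, and let $p+w<q\le n$. Then*
$$\Pr[\mathcal S\text{ and }\pi(q)\text{ deviates at no marked step}]\le\frac{12sh}{w}+e^{-\eta h/4}.$$

*Proof.* Put $L=\lfloor w/h\rfloor$. The claim is trivial if $L=0$. Call $i\in\{p,p+L,\dots,p+(h-1)L\}$ *bad* if one of the two events of Lemma 2 occurs. Each $i$ is bad with probability at most $(2s+4)/(L+1)\le6sh/w$. By Markov's inequality, at least half are bad with probability at most $12sh/w$.

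Suppose that $\mathcal S$ occurs and fewer than half are bad. Then at least $h/2$ of the intervals $[\tau_i,\tau_{i+L}]$ have distinct endpoints and contain a deviation of $\pi(q)$. A step belongs to at most two of these intervals, so $\pi(q)$ deviates at $h/4$ or more steps. The run does not depend on the marks. Hence all these steps are unmarked with probability at most $e^{-\eta h/4}$. ■

The last lemma is a standard encoding argument.

**Lemma 4** *Let $M$ be a random variable independent of the instance, and let $\mathcal E$ be an event. Suppose that, for each value of $M$, the instances in $\mathcal E$ are assigned records taking at most $R$ values. Suppose that, for each $j\le k'$, the value of $M$, the record and $u_1,\dots,u_{j-1}$ determine nonnegative weights $\mu_j$ on literals. If on $\mathcal E$ we have $\mu_j(u_j)>0$ for all $j\le k'$ and*
$$\prod_{j\le k'}\frac{\sum_v\mu_j(v)}{\mu_j(u_j)}\le Z^{k'},$$
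*then $\log R\ge k'\log(n/Z)-k'+\log\Pr[\mathcal E]$.*

*Proof.* Fix $M$ and a record. Draw $k'$ literals successively with probabilities proportional to the weights, stopping if this is undefined. Each sequence $(u_1,\dots,u_{k'})$ that occurs in $\mathcal E$ with this record is drawn with probability at least $Z^{-k'}$. So there are at most $Z^{k'}$ such sequences.

The true sequence is uniform over $2^{k'}\binom n{k'}k'!\ge(2n/e)^{k'}\ge(n/2)^{k'}$ possibilities. Therefore $\Pr[\mathcal E]\le R\,(2Z/n)^{k'}$. ■

## IV. Analysis on Discrete Problems

In each lower bound of Theorems 1–3, we first fix the random bits of the algorithm so that $\Pr[\mathcal S]\ge\kappa$ on a uniform instance. This is possible by averaging.

### A. On Linear Functions

**Theorem 1** *Let $s\ge1$ be an integer and let $4s\le k\le n$.*

*(a) For every set $A$ of fewer than $2^s$ thresholds, an $A$-restricted label algorithm that reaches level $k$ of BinVal in $Q$ queries satisfies*
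$$Q\ge k\log\frac ks-4k\log\log\frac ks-O(k).$$

*(b) If $s\ge2\log n$, then for some such $A$ a deterministic $A$-restricted label algorithm reaches level $k$ in $k\log(n/s)+O(k)$ queries.*

*Proof of (a).* Round the thresholds down to integers. Those outside $[0,2^n)$ give constant labels and can be replaced by $0$. After adding $0$ to $A$, we have $|A|\le2^s$. The algorithm is now a strategy for the prefix game, in which $A_t$ consists of its current threshold and $0^n$.

Let $K=\lfloor k/s\rfloor\ge4$. Replacing $k$ by $Ks$ loses only $O(k)$ in the bound, so assume $k=Ks$. We may also assume $Q\le k\log K$. Set
$$\eta=\frac1{\log^2K},\qquad h=\lceil4\eta^{-1}\ln K\rceil=O(\log^3K),$$
and let $M$ be the set of steps marked as in Lemma 3.

*The record.* It contains the $Q$ labels, which determine all $x^t$ and $A_t$. For each marked step it also contains $\min\{\lfloor d_t/s\rfloor,K\}$ and one bit identifying $a^t$ within $A_t$. Except with probability $\kappa/4$, there are at most $4k/(\kappa\log K)$ marks. In that case the number $R$ of records satisfies
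$$\log R\le Q+|M|\log(2K+2)\le Q+O(k).\tag{1}$$

*The candidates.* For $j\le k$, put $b=\lceil j/s\rceil$ and $p=bs$. Let $V_j$ be the set of literals $(c,\beta)$ such that $c\notin\{\pi(1),\dots,\pi(j-1)\}$ and
$$x^t_c\oplus\beta=a^t_j\quad\text{for every marked step }t\text{ with }d_t\ge p.\tag{2}$$
This set is determined by $M$, the record and $u_1,\dots,u_{j-1}$. At the steps in (2) we have $a^t_j=y_j(x^t)$. Hence $u_j\in V_j$, and (2) says that $c$ deviates at no marked step, for the parameters $j,p,\beta$.

For a position $q\ge j$, put $b'=\min\{\lceil q/s\rceil,K+1\}$. We claim that
$$\Pr[\mathcal S\text{ and }(\pi(q),\beta)\in V_j]\le\frac{39h}{b'-b+1}.\tag{3}$$
This is trivial for $b'\le b+1$. Otherwise apply Lemma 3 with $w=(b'-b-1)s$. Here $p+w=(b'-1)s$ is at most $k$ and less than $q$. The resulting bound is
$$\frac{12h}{b'-b-1}+\frac1K\le\frac{13h}{b'-b-1},$$
which implies (3).

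Sum (3) over $j$, with $s$ positions for each $b$, and then over the $2n$ pairs $(q,\beta)$. This gives
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\cdot\frac1k\sum_{j\le k}|V_j|\Big]\le\frac{78\,nsh\,(1+\ln(K+1))}{k}=O\Big(\frac nK\log^4K\Big).$$

*The conclusion.* By Markov's inequality, there is an event $\mathcal E\subseteq\mathcal S$ of probability at least $\kappa/2$ on which the bound on $|M|$ holds and the average of the $|V_j|$ is at most some $Z=O((n/K)\log^4K)$. By the AM–GM inequality, $\prod_j|V_j|\le Z^k$ on $\mathcal E$. Apply Lemma 4 with $\mu_j$ the indicator of $V_j$. Together with (1), it yields
$$Q\ge k\log(n/Z)-O(k)\ge k\log K-4k\log\log K-O(k).\qquad■$$

*Proof of (b).* We use binary splitting, as in group testing [15]. Let $\ell=\lfloor s/2\rfloor\ge2$. Cut the first $k$ positions into consecutive blocks of length $\ell$, the last possibly shorter. For each block, put into $A$ all strings that are zero before the block, arbitrary on it, and one after it. Then $|A|\le\lceil k/\ell\rceil2^\ell<2^s$.

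Process the blocks in order. Suppose the coordinates of the earlier blocks are known and are set correctly in $x$. Call the other coordinates *free*. Let $\mathrm{val}(x)$ be the integer that $y(x)$ spells on the current block. While the earlier blocks stay correct, one label compares $\mathrm{val}$ with any chosen integer. So $\ell$ labels determine $\mathrm{val}(x)$.

For a set $I$ of free coordinates, let $\Delta(I)$ be the change in $\mathrm{val}$ caused by flipping $I$ in $x$. This function is additive over disjoint sets. Distinct powers of two cannot cancel, so $\Delta(I)\ne0$ exactly when $I$ contains a coordinate of the block. One label tests $\Delta(I)>0$, and one tests $\Delta(I)<0$.

If $\Delta(I)\ne0$ and its sign is known, one label finds a half of $I$ with the same sign. Repeating this isolates a coordinate of the block. That coordinate is set incorrectly in $x$ exactly when the sign is negative.

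Divide the free coordinates into $\ell$ groups of size at most $\lceil n/\ell\rceil$. In each group, isolate and remove coordinates until $\Delta$ vanishes. Then correct $x$ on the block. A block needs at most $2\ell$ group tests of two labels each, and each isolation takes at most $\lceil\log(n/\ell)\rceil$ labels. Including a final query, the total is at most
$$k\lceil\log(n/\ell)\rceil+5\ell\lceil k/\ell\rceil+1=k\log(n/s)+O(k).\qquad■$$

For $k=n$ and $2\log n\le s=o(n)$, Theorem 1 gives the complexity $(1+o(1))\,n\log(n/s)$. It also shows that $O(n)$ labels suffice only when $2^{\Omega(n)}$ thresholds are available.

A SAC algorithm uses at most $k\log k$ prescribed thresholds in its first $k\log k$ queries. Taking $s=O(\log k)$ gives the following.

**Corollary 1** *For $4\le k\le n$, every SAC algorithm with thresholds fixed in advance needs $k\log k-O(k\log\log k)$ queries to reach level $k$ of BinVal.*

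In particular, for unbiased classifiers the order $n\log n$ in [3, Theorem 3] cannot be lowered, already for $\sum_j2^{n-j}x_j$ with $\epsilon=1$.

### B. On Linear Functions with Rounded Values

One may replace binary classification by classification into many fitness classes. A query then returns the labels at all thresholds in $A$ at once. For $|A|<2^s$, this is an arbitrary monotone rounding of the fitness to $s$ bits.

**Theorem 2** *Under every monotone rounding to $s$ bits, finding the optimum of BinVal takes at least*
$$\frac{n\log n-O(n)}{s+\log(n+1)}$$
*queries. If $\ell=s-\lceil\log(n+1)\rceil\ge1$, then under some such rounding $\lceil n/\ell\rceil(\lceil\log n\rceil+1)+1$ queries suffice. Both bounds are $(1+o(1))(n/s)\log n$ when $s/\log n\to\infty$ and $s=o(n)$.*

*Proof.* Normalize $A$ as in Theorem 1. Use the game with $A_t=A$ and $k=n$, and mark every step. The record is the sequence of pairs $(d_t,a^t)$. It determines all replies, and hence all queries. Thus $\log R\le Q(s+\log(n+1))$.

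Define $V_j$ as in (2), now with $p=j$. Fix $j$ and $\beta$, and apply Lemma 1 with $i=j$. No deviation precedes $\tau_j$, so the positions $q>j$ with $(\pi(q),\beta)\in V_j$ form a final segment of $\omega$.

On $\mathcal S$ some step has $y(x^t)=0^n$. At that step $g_t=\beta$ and $x^t_{\pi(q)}=\xi_q$. Every position $q$ of the segment therefore has $\xi_q=\beta$. Since $\omega$ is independent of $\xi$, the longest final segment with this property has expected length at most $\sum_{z\ge1}2^{-z}=1$. Counting $q=j$ and both values of $\beta$, we obtain $\mathbb E[\mathbf 1_{\mathcal S}|V_j|]\le4$.

With probability at least $\kappa/2$, the average of the $|V_j|$ is thus at most $Z=8/\kappa$. The AM–GM inequality and Lemma 4 give $\log R\ge n\log n-O(n)$.

For the upper bound, use the block thresholds of Theorem 1(b) with $k=n$ and the present $\ell$. There are at most $n2^\ell<2^s$ of them, and one query now reveals $\mathrm{val}$. We apply the parallel binary search of [6] to each block. First query $x$. Then, for each of the $\lceil\log n\rceil$ binary digits, query $x$ with those free coordinates $c$ flipped for which that digit of $c-1$ is one. The changes at each position of the block spell out its coordinate, so the block can be corrected. ■

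### C. On LeadingOnes

Here the thresholds need no restriction, and the lower bound covers a wider class. Say that an algorithm with access to exact values has *branching at most $r$* if the following holds. For every $Q$ and every fixing of its random bits, its first $Q$ queried solutions form one of at most $r^Q$ sequences as the instance varies. Label algorithms have branching at most $2$.

**Theorem 3** *Let $4\le k\le n$ and let $r>1$ be a constant.*

*(a) An algorithm with branching at most $r$ that reaches level $k$ of LeadingOnes in $Q$ queries satisfies*
$$Q\log r\ge k\log\min\{n,k^2\}-O(k\log\log k).$$

*(b) Some label algorithm reaches level $k$ in $k\log\min\{n,k^2\}+O(k)$ queries.*

*Proof of (a).* Use the game with $A_t=A=\{0^n\}$ and $s=1$. We may assume $Q\log r\le2k\log k$. Mark steps with probability $\eta=1/\log^2k$, and put $h=\lceil4\eta^{-1}\ln k\rceil=O(\log^3k)$.

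The record consists of the sequence of queried solutions and the values $\min\{d_t,k\}$ at the marked steps. Except with probability $\kappa/4$ there are $O(k/\log k)$ marks, and then
$$\log R\le Q\log r+O(k).\tag{4}$$

The marks and the record determine, for every literal, the number
$$\phi(c,\beta)=\max\big\{\min\{d_t,k\}:\ t\text{ is marked and }x^t_c\ne\beta\big\},$$
where the maximum of the empty set is $0$. A step with $x^t_{\pi(j)}\ne\xi_j$ has depth less than $j$. Hence $\phi(u_j)<j$.

In this game $g_t=\beta$ whenever $d_t\ge p$. So for $1\le p\le k$, the inequality $\phi(c,\beta)<p$ says that $c$ deviates at no marked step. For $p,w\ge1$ with $p+w\le k$ and $q>p+w$, Lemma 3 gives
$$\Pr[\mathcal S\text{ and }\phi(\pi(q),\beta)<p]\le\frac{12h}{w}+\frac1k\le\frac{13h}w.\tag{5}$$

Let $k'=k-\lceil k/\log k\rceil\ge\lfloor k/2\rfloor$. For $j\le k'$ define
$$\mu_j(v)=\begin{cases}(j-\phi(v))^{-2}&\text{if }\phi(v)<j,\\0&\text{otherwise.}\end{cases}$$
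We use (5) twice.

First, the total weight is small. A literal $v$ has $\sum_{j\le k'}\mu_j(v)\le2$, and this sum is zero unless $\phi(v)<k'$. There are $2k$ literals on $\pi(1),\dots,\pi(k)$. To the others apply (5) with $p=k'$ and $w=k-k'$. We obtain
$$\mathbb E\Big[\mathbf 1_{\mathcal S}\cdot\frac1{k'}\sum_{j\le k'}\sum_v\mu_j(v)\Big]\le\frac2{k'}\Big(2k+\frac{26nh\log k}{k}\Big)=O\Big(\big(1+\tfrac n{k^2}\big)\log^4k\Big).\tag{6}$$

Second, the true literal has large weight. The number $j-\phi(u_j)$ counts the $p\in[j]$ with $\phi(u_j)<p$. For $p\le j-2$, apply (5) with $q=j$ and $w=j-p-1$, and add the bounds for both values of $\beta$. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal S}\,(j-\phi(u_j))\big]\le2+26h(1+\ln k)=O(\log^4k).\tag{7}$$

Apply Markov's inequality to (6) and to the average of (7) over $j\le k'$, allowing failure probability $\kappa/4$ for each. We get an event $\mathcal E\subseteq\mathcal S$ of probability at least $\kappa/4$ on which the bound on the marks holds and both averages are at most $4/\kappa$ times the stated bounds. Now
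$$\frac{\sum_v\mu_j(v)}{\mu_j(u_j)}=(j-\phi(u_j))^2\sum_v\mu_j(v).$$
Apply the AM–GM inequality separately to the numbers $j-\phi(u_j)$ and to the total weights. The hypothesis of Lemma 4 then holds with $Z=O((1+n/k^2)\log^{12}k)$.

Since $n/(1+n/k^2)\ge\frac12\min\{n,k^2\}$, Lemma 4 gives
$$\log R\ge k'\log\min\{n,k^2\}-O(k\log\log k).$$
Finally, $(k-k')\log(k^2)=O(k)$, and (4) completes the proof. ■

*Proof of (b).* We use the binary search of [4], [12]. Suppose $x$ reaches level $j-1$ and $\pi(1),\dots,\pi(j-1)$ are known. The label at threshold $-j$ reveals $y_j(x)$. Flipping a set of other coordinates changes this label exactly when the set contains $\pi(j)$. Hence $1+\lceil\log n\rceil$ labels identify $u_j$, and $k\log n+O(k)$ queries reach level $k$.

If $k^2<n$, assign the coordinates independently and uniformly to $\lceil k^2/\delta\rceil$ groups, and query only solutions that are constant on each group. With probability at least $1-\delta$, the coordinates $\pi(1),\dots,\pi(k)$ fall into different groups. The same search, run on groups, then takes $k\log(k^2)+O(k)$ queries. ■

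For $\epsilon\le n-\sqrt n$, Theorem 3 shows that the optimal number of labels is
$$(1+o(1))\Big(1-\frac\epsilon n\Big)n\log n .$$
Thus the expression in [3, Theorem 4] is best possible in this range, including its dependence on $\epsilon$. Below level $\sqrt n$ it improves to $(2+o(1))\,k\log k$ as $k\to\infty$, and no further.

Part (a) with $r=2$ also covers every algorithm that learns from a batch only which of its members were selected. This includes RACOS [2], [3], whose thresholds depend on the observed values. With $r=3$ it covers every algorithm that makes one three-way comparison per evaluation. The $O(n\log n)$ bounds of [13], [14] therefore have the optimal order among algorithms of constant branching.

### D. On the SAC Algorithm Itself

The upper bounds above use memory, which the SAC algorithm lacks. For completeness, we show that it still attains the order $k\log k$, and that it needs many iterations to do so. Part (a) adapts the convex search analysis of Moraglio and Sudholt [13].

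**Theorem 4** *The following hold for both BinVal and LeadingOnes.*

*(a) A SAC algorithm with an unbiased classifier, whose regions are halfspaces, reaches level $k$ in $O(k\log(2k/\delta))$ queries. The implicit constant is absolute.*

*(b) On a uniform instance, any SAC algorithm reaches level $k$ with probability at most $2m(T+1)2^{-\lfloor k/(T+1)\rfloor}$.*

*Proof.* (a) Take $\lambda=1/2$, $T=k$ and $m=\lceil8\ln(2k^2/\delta)\rceil$. Let $\alpha_t=2^{n-t}-1$ for BinVal and $\alpha_t=-t$ for LeadingOnes. A solution is then positive in iteration $t$ exactly when it reaches level $t$. The classifier returns the smallest subcube containing the positive solutions, or $X$ if there are none. This rule is unbiased, and every subcube is a halfspace of $X$.

Put $D_0=X$. Call $D_t$ *good* if all its members reach level $t$ and it leaves $\pi(t+1),\dots,\pi(k)$ free. Suppose $D_t$ is good and $t<k$. Each member of $S_t$ is positive with probability at least $1/4$. For each $q$ with $t+1<q\le k$ and each bit $\beta$, it is positive with $y_q=\beta$ with probability at least $1/8$.

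If $S_t$ realizes all of these at most $2k$ outcomes, then $D_{t+1}$ is good. This fails in some iteration with probability at most $2k^2e^{-m/8}\le\delta$. Otherwise $S_{k-1}$ contains a solution that reaches level $k$.

(b) Fix the random bits and view the run as a prefix game with lists of size at most two. Put $L=\lfloor k/(T+1)\rfloor$, and assume $L\ge1$, since otherwise the bound is trivial. By locality, $u_1,\dots,u_{tL}$ determine whether all steps in the batches before $S_t$ have depth less than $tL$. When that is so, they also determine $S_t$.

Conditional on these literals, each member of $S_t$ has depth at least $(t+1)L$ with probability at most $2\cdot2^{-L}$. Summing over the $T+1$ batches, all depths are less than $(T+1)L\le k$ except with the stated probability. ■

By Corollary 1, Theorem 3 and Theorem 4(a), the best SAC algorithm needs $\Theta(k\log k)$ queries on either problem, for fixed $\delta$ and $k\ge4$.

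Part (b) concerns the configuration with $T\le\log n$ and $m=O(n)$ used in [3]. With an unbiased classifier, it reaches level $n/2$ on these two problems with probability at most $2^{-\Omega(n/\log n)}$. The order $n\log n$ stated there is thus attainable, but with many small batches. None of our proofs relies on the upper bounds of [3].

## V. Conclusions

We determined, for fixed failure probability, how far labels can take an optimizer on BinVal and LeadingOnes when the instance is hidden. On both problems the order $n\log n$ is optimal for SAC algorithms. For general label algorithms we found the leading constant on LeadingOnes at every growing target level. For exact optimization of BinVal we found it for every threshold precision with $2\log n\le s=o(n)$.

OneMax behaves differently. A label algorithm with $n+1$ thresholds can find the value of one solution by binary search and then test its neighbors, for $n+O(\log n)$ queries in all. Problems whose good regions are all halfspaces can therefore have different label complexities.

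Three questions remain open: the second-order terms in Theorems 1 and 3, the leading term for BinVal when $k$ is much smaller than $n$, and the best leading constant for the memoryless SAC algorithm.

## References

[1] Y. Yu and H. Qian, "The sampling-and-learning framework: A statistical view of evolutionary algorithms," in *Proc. IEEE Congress on Evolutionary Computation*, 2014, pp. 149–158.

[2] Y. Yu, H. Qian, and Y.-Q. Hu, "Derivative-free optimization via classification," in *Proc. 30th AAAI Conference on Artificial Intelligence*, 2016.

[3] H. Qian and Y. Yu, "On sampling-and-classification optimization in discrete domains," in *Proc. IEEE Congress on Evolutionary Computation*, 2016.

[4] P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen, and K. Mehlhorn, "The query complexity of a permutation-based variant of Mastermind," *Discrete Applied Mathematics*, vol. 260, 2019. arXiv:1812.08480.

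[5] P. K. Lehre and C. Witt, "Black-box search by unbiased variation," *Algorithmica*, vol. 64, pp. 623–642, 2012.

[6] B. Doerr and C. Winzen, "Ranking-based black-box complexity," *Algorithmica*, vol. 68, pp. 571–609, 2014.

[7] N. Bulanova and M. Buzdalov, "Black-box complexity of the binary value function," arXiv:1904.04867, 2019.

[8] S. Droste, T. Jansen, and I. Wegener, "Upper and lower bounds for randomized search heuristics in black-box optimization," *Theory of Computing Systems*, vol. 39, pp. 525–544, 2006.

[9] O. Teytaud and S. Gelly, "General lower bounds for evolutionary algorithms," in *Proc. Parallel Problem Solving from Nature (PPSN IX)*, 2006.

[10] B. Doerr and C. Winzen, "Black-box complexity: Breaking the $O(n\log n)$ barrier of LeadingOnes," in *Artificial Evolution (EA 2011)*, 2012, pp. 205–216.

[11] C. Doerr and J. Lengler, "The (1+1) elitist black-box complexity of LeadingOnes," *Algorithmica*, vol. 80, pp. 1579–1603, 2018.

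[12] B. Doerr, D. Johannsen, T. Kötzing, P. K. Lehre, M. Wagner, and C. Winzen, "Faster black-box algorithms through higher arity operators," in *Proc. Foundations of Genetic Algorithms*, 2011, pp. 163–172.

[13] A. Moraglio and D. Sudholt, "Principled design and runtime analysis of abstract convex evolutionary search," *Evolutionary Computation*, vol. 25, no. 2, 2017.

[14] B. Doerr and M. S. Krejca, "Significance-based estimation-of-distribution algorithms," *IEEE Transactions on Evolutionary Computation*, vol. 24, no. 6, 2020. arXiv:1807.03495.

[15] F. K. Hwang, "A method for detecting all defective members in a population by group testing," *Journal of the American Statistical Association*, vol. 67, pp. 605–608, 1972.
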